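# The Limits of Index Policies for AoII and QAoII in Multi-User Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N_u$ symmetric Markov sources that share unreliable channels. The scheduler observes each user's Age of Incorrect Information (AoII) and minimizes the AoII at independent Bernoulli queries (QAoII). We study policies that rank users by an index which is nondecreasing in the user's AoII and ignores the parameters and states of the other users. For one channel, the best worst-case ratio of such a policy to the optimum is $\Theta(\sqrt{N_u})$, and an explicit deadline index attains this order. The lower bound also holds for randomized indices and for any fixed number of channels. The Whittle Index policy has an unbounded ratio with two users and one channel. For plain AoII with binary sources and one channel, every deterministic index of this kind loses a factor $\Omega(N_u^{1/6})$, and the Whittle Index loses $\Omega(N_u)$. All lower bounds use users with widely different channel qualities.

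## I. Introduction

A base station that monitors many sources has to decide in every frame which estimate to correct. The Age of Incorrect Information (AoII) [2] measures how long an estimate has been wrong. Ayik, Ceran and Uysal [1] introduce its query version, the QAoII, and derive Whittle Index (WI) [3] policies for both metrics. Their simulations favor these policies over several baselines, and they leave performance guarantees open. WI policies for AoII are also developed in [4], [5] for schedulers that do not see the sources.

For the ordinary Age of Information, simple local rules are provably good. It is shown in [6] that selecting users with probabilities proportional to locally computed weights is within a factor 2 of optimal, when frames have one slot. Constant factors are obtained in [7] for a class of reward-maximizing restless bandits.

The closest negative results concern other models. In [8], indexable discounted bandits are constructed on which the WI policy is arbitrarily bad. The studies in [9], [10] show that index policies cannot be exactly optimal for restless Markov bandits and for deadline scheduling. Our lower bounds build on the idea, used in [10], of forcing inconsistent preferences. Our WI example exploits the known difference between the $c\mu$ rule and its arrival-rate-weighted version in finite-population queues [11].

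AoII is also a holding cost that grows with the age of a job. Nondecreasing indices for such costs in open queues are studied in [12], [13]. The guarantees in [14] for weighted norms of flow time give the algorithm a faster server than the optimum.

In this paper, we determine how far the approach of [1] can be improved by changing the index. We allow any index that depends on the user's own parameters and is nondecreasing in its AoII. The table lists the worst-case ratios to the optimal policy that we prove for one channel.

| | AoII | QAoII |
|---|---|---|
| WI policy, binary sources | $\Omega(N_u)$ | unbounded for $N_u=2$ |
| Every such index | $\Omega(N_u^{1/6})$ (deterministic, binary sources) | $\Omega(\sqrt{N_u})$ (also randomized) |
| Deadline index, all parameters | $O(\sqrt{N_u})$ | $O(\sqrt{N_u})$ |

The upper bound compares with the true optimum at the same capacity and at every load. We know of no earlier bounds of either kind for this model.

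## II. System Model

### A. AoII and QAoII Optimization

We use the model of [1], with $N_u$ users and $M$ channels. Source $i$ has $N\ge2$ states. It keeps its state with probability $p_{R_i}$ and moves to each other state with probability $p_{t_i}$, where $p_{R_i}>p_{t_i}>0$. Its transmissions succeed with probability $p_{s_i}>0$. Put
$$\alpha_i=(N-1)p_{t_i},\qquad \beta_i=p_{t_i},\qquad \eta_i=\frac{p_{s_i}(p_{R_i}-p_{t_i})}{1-p_{t_i}}.$$

The AoII $\Delta_i(t)$ starts at zero and can be generated as follows. In each frame, user $i$ receives an independent *coin*. The coin is a *fault* with probability $\alpha_i$, a *heal* with probability $\beta_i$, and neutral otherwise. Independently, a transmission is *effective* with probability $\eta_i$.

- If $\Delta_i(t)=0$, the AoII becomes 1 after a fault and otherwise stays 0.
- If $\Delta_i(t)>0$, the user is *in error*. The AoII becomes 0 after a heal or an effective transmission, and otherwise grows by one.

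Since $\beta_i+(1-\beta_i)\eta_i=p_{R_i}p_{s_i}+(1-p_{s_i})p_{t_i}$, these are the transitions of [1]. Every pair $\alpha_i,\eta_i\in(0,1/4]$ is realized by some source and channel. An *episode* is a maximal run of frames in error.

User $i$ is queried independently in each frame with probability $q_i>0$. The average QAoII of a policy $\phi$ is therefore
$$J^\phi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i q_i\,E\Delta_i^\phi(t).$$
Plain AoII is the case $q_i\equiv1$. Let $J^*$ be the infimum over all causal policies.

### B. Index Policies

**Definition 1 (Index policy).** In each frame, every user in error independently draws a real index. Its distribution depends only on $(p_{R_i},p_{s_i},q_i,\Delta_i)$ and on $(N,N_u,M)$, and is stochastically nondecreasing in $\Delta_i$. The users with the $M$ largest indices are served, with ties broken uniformly at random. The policy is *deterministic* if all the distributions are point masses.

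This covers the WI and greedy policies of [1]. It also covers random selection with probabilities proportional to local nondecreasing weights.

**Problem 1 (Best index).** Find the smallest worst-case ratio $J^\phi/J^*$, over networks of $N_u$ users, that an index policy can achieve.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Geometric variables take values in $\{1,2,\dots\}$.

## III. A Deadline Index Policy for AoII and QAoII

Let $\kappa_i=\lfloor\frac13\log_2(q_i^2\eta_i)\rfloor$, and let $\bar H_i$ be the smallest power of two that is at least $\max(64,1/\beta_i)$. The *level* of user $i$ is $-\infty$ if $\Delta_i<32$, and otherwise
$$\ell_i=\kappa_i+\lfloor\log_2\min(\Delta_i,\bar H_i)\rfloor .$$
Between the two cutoffs, the level quantizes $q_i\sqrt{\eta_i}\,\Delta_i^{3/2}$ on a logarithmic scale.

**Algorithm 1 (Deadline Index, DI).** In each frame:

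1. For every user in error, compute $\ell_i$ and the number $d_i$ of frames until its level would next rise. Set $d_i=\infty$ if $\Delta_i\ge\bar H_i$.
2. Among the users of highest level, serve one with the smallest $d_i$. At level $-\infty$ the choice is arbitrary.

This is the deterministic index policy with index $2^{\ell_i}(1+1/(1+d_i))$.

**Theorem 1.** *For $M=1$ and all values of the other parameters, $J^{\rm DI}\le C\sqrt{N_u}\,J^*$.*

While DI keeps a user waiting, further faults of that user create no new work. A policy that serves the user promptly must handle those faults separately. The proof uses this difference in place of a faster server.

Fix a policy $\phi$, a horizon $T$ and a level $k$. Put $H_i=2^{k-\kappa_i}$, and call user $i$ a *participant* if $H_i\le\bar H_i/2$. For participants define
$$h_i=\max(H_i,32),\quad m_i=h_i/32,\quad S_i=1/\eta_i,\quad \pi_i=\min(1,\alpha_ih_i),\quad g_i=\sqrt{S_ih_i}.$$
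A participant has level at least $k$ exactly when $\Delta_i\ge h_i$. Its level exceeds $k$ exactly when $\Delta_i\ge h_i':=\max(2H_i,32)$. Other users never exceed level $k$, and have $d_i=\infty$ at level $k$.

Call frame $t$ *late* for $i$ if $\Delta_i^\phi(t)\ge m_i$, and let $L_i$ be the expected number of late frames before $T$. Writing $\Delta_i$ for the AoII under DI, we will prove
$$\sum_i\sum_{t<T}\frac{P(2h_i\le\Delta_i(t)<4h_i)}{\sqrt{\eta_ih_i}}\le C\sqrt{N_u}\sum_i\frac{L_i}{\sqrt{\eta_ih_i}}+O(1).\tag{1}$$
Until Section III-D, sums over $i$ run over participants. The $O(1)$ terms do not depend on $T$. We drop the subscript $i$ when discussing one user.

### A. Coupling the Two Policies

**Real jobs.** When a participant's AoII under DI reaches $h$ in frame $r+h$, we create a *real job* with *origin* $r$, due in frame $r+h'$. Its *size* is a fresh geometric variable of mean $S$. The size is the number of further transmissions up to the first effective one, and the job leaves when the episode ends. The origins of one user are more than $h$ apart.

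Let $O_i(t)$ be the remaining size at the start of frame $t$ if $\Delta_i(t)\ge h_i'$, and zero otherwise.

**Virtual jobs.** Divide the user's time into blocks of $h=32m$ frames. A block is *good* if it has no heal and has a fault in each of its subintervals $[4m,5m)$ and $[11m,12m)$. Since $h\le\max(32,1/\beta)$ and $\beta<1/2$, a block is good with probability at least $c\pi^2$.

The first faults of the two subintervals are more than $6m$ and less than $8m$ apart. At least one of them is therefore at distance more than $3m$ from every real origin. The earlier such fault $r$ is the origin of a *virtual job*. This job is created in frame $r+h+3m$, when its existence is known, and is due in frame $r+2h$. Its size is an independent geometric variable of mean $S$ attached to the block. Virtual jobs do not affect DI.

Jobs of both kinds have the following property.

> (P) The origins of one user are more than $3m$ apart. Each is a fault followed by $3m$ frames without a heal.

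**The reference system.** We run $\phi$ in a second system, in which each participant receives its coins from the DI system delayed by $48m$ frames. All other coins are fresh. A job with origin $r$ is *offered* to the reference system in frame $r+48m$, which is after its creation.

If an earlier job of the same user is still open, the new job is *dropped*. Otherwise it is *opened*. The coin of this frame is a fault, so the user is in error in this frame or the next. During that episode, each transmission to the user lowers the job's *residual*, initially its size, by one. The transmission is effective exactly when the residual reaches zero.

The job closes when the episode ends. If a heal ends it with a positive residual, the job also counts as dropped. Transmissions that involve no open job use fresh randomness.

**Lemma 1.** *The reference system, together with its coins, has the law of the network under $\phi$. A job's residual at its due time, given that the job has not yet been closed or dropped, is geometric with mean $S$. So is its final residual, given that it is dropped.*

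*Proof.* Number the jobs in order of creation. Let $\mathcal H_n$ be generated by all coins and by the users, origins, kinds and sizes of the first $n$ jobs. Let $\mathsf W_n$ be the reference system in which only these jobs are offered.

Given $\mathcal H_{n-1}$ and the user, origin and kind of job $n$, its size is geometric. If it is opened, it thus prescribes independent trials with success probability $\eta$, just as fresh randomness does. It cannot displace an earlier job, because the jobs of a user are offered in order of creation. Hence the states and actions of $\mathsf W_n$ and $\mathsf W_{n-1}$ have the same law given $\mathcal H_{n-1}$.

A bounded number of jobs is created before any fixed time. By induction, the full reference system has the law of $\mathsf W_n$ given $\mathcal H_n$. The case $n=0$ is the first claim. In $\mathsf W_n$, the size of job $n$ acts only through the outcomes of its own transmissions. The other claims follow from memorylessness. ∎

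Let $\mathcal F_t$ contain the history and coins of both systems before frame $t$, and the sizes of the jobs created by frame $t$. The DI coins from frame $t$ on, and the sizes attached to blocks that start from $t$ on, are independent of $\mathcal F_t$.

**Debts.** A job that is neither closed nor dropped at its due time starts a *temporary debt*. Its amount is the residual at that time, and it lasts until the job is closed or dropped. A dropped job starts a *permanent debt*, equal to its final residual, as soon as it is both due and dropped.

Let $G(s,t)$ be the total size of the virtual jobs whose blocks start in $[s,t-3h_i]$, where $i$ is the job's user.

**Lemma 2.** *For each $t$ there is $s\le t$ such that $\sum_iO_i(t)+G(s,t)$ is at most the total amount of the debts that start in $[s,t]$ and are alive at $t$.*

*Proof.* We use the busy-period argument for earliest-deadline scheduling [15]. Let $s\le t$ be smallest such that DI serves a real job due by $t$ in every frame of $[s,t)$. Before $t$, DI serves such a job whenever one is present. So none was present in frame $s-1$. The real jobs created from $s$ on and due by $t$ therefore have total size at least $t-s+\sum_iO_i(t)$.

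Add to these the virtual jobs counted in $G(s,t)$. All these jobs are offered from $s$ on, so the reference system lowers their residuals by at most $t-s$ before $t$. All are due in $[s,t]$, so what remains is covered by the stated debts. ∎

### B. Covering the Overdue Work by Rectangles

For $v>0$ define
$$\tau(v)=\min\Big\{z>0:\ z\sum_{i:\,h_i\le z}\frac{\pi_i^2\min(v,S_i)}{h_i}\ge v\Big\},\qquad \Psi(v)=\sqrt{v\tau(v)}.$$
The function $\min(v,S_i)$ is nondecreasing and $\min(v,S_i)/v$ is nonincreasing. Hence $\tau(v)$ is nondecreasing and $\tau(v)/v$ is nonincreasing, so $\Psi$ is nondecreasing and subadditive.

Keeping one term of the sum gives $\tau(v)\le\max(1,v/S_i)h_i/\pi_i^2$. This bound and the minimality of $\tau(v)$ give, respectively,
$$\Psi(v)\le\Big(1+\frac v{S_i}\Big)\frac{g_i}{\pi_i},\qquad \sum_{i:\,h_i<\tau(v)}\frac{\pi_i^2\min(v,S_i)}{h_i}\le\frac v{\tau(v)}.\tag{2}$$

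A geometric variable $Z$ of mean $S$ satisfies
$$E\min(Z,v)\ge\tfrac12\min(v,S).\tag{3}$$
For $v=S$ this follows from $\min(Z,S)\ge Z-Z^2/(4S)$. Concavity and monotonicity in $v$ give the other cases.

**Lemma 3.** *From any stopping time $b$, the conditional expected time until $G(b,\cdot)\ge v$ is at most $C\tau(v)$.*

*Proof.* Cut the time after $b$ into windows of length $\lceil6\tau(v)\rceil$. In each window, a user with $h_i\le\tau(v)$ has at least $\tau(v)/h_i$ blocks that are eligible for $G$. Let $X_1,X_2,\dots$ be the contributions of all these blocks, truncated at $v$. They are independent, and their means sum to at least $cv$ by (3).

Since $\min(\sum X_j,v)\ge v(1-\prod(1-X_j/v))$, the window's total, truncated at $v$, has mean at least $cv$. Different windows are independent, and the truncated totals sum to at most $2v$ when they first reach $v$. Optional stopping bounds the expected number of windows by a constant. ∎

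A *rectangle* is an interval of frames together with a height. A debt of amount $v$ and lifetime $\Lambda\le\infty$ receives a rectangle of height $v$ over its first $\min(\Lambda,\lceil\tau(v)\rceil)$ frames. If it is still alive afterwards, it enters a *pool* and stays there until it is cancelled.

The pool works in *stages*. A stage starts whenever the pool is nonempty and no stage is running. Let $b$ be its start and $v$ the amount then in the pool. It ends at the first $e>b$ at which one of the following holds.

- $G(b,e)\ge v$. In this case the debts that were in the pool at $b$ are cancelled.
- The amount that entered during $(b,e]$ exceeds $v$.

The stage receives a rectangle of height $2v$ on $[b,e)$, which covers the pool on that interval.

The initial amount of a stage is at most twice the amount that has entered since the previous stage started. By subadditivity, over the stages that start before $T$,
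$$\sum_{\rm stages}\Psi(2v)\le4\sum_{\text{debts pooled before }T}\Psi(v).\tag{4}$$

Now take $s$ and $t$ as in Lemma 2. Debts that start in $[s,t]$ and are cancelled by $t$ were cancelled in disjoint stages inside $[s,t]$. Their total amount is therefore at most $G(s,t)$. Hence
$$\sum_iO_i(t)\le\text{total height of the rectangles containing }t.\tag{5}$$

### C. Charging the Rectangles

Put $\tilde O_i(t)=\min(O_i(t),S_i)\,\mathbb 1\{2h_i\le\Delta_i(t)<4h_i\}$. By memorylessness and (3), the left side of (1) is at most $2E\sum_{t<T}\sum_i\tilde O_i(t)/g_i$.

Split each $\tilde O_i(t)$ among the rectangles containing $t$, in proportion to their heights. A share $o_i(t)$ *charges* its rectangle $o_i(t)/g_i$. By (5), the shares of a rectangle of height $v$ satisfy $\sum_io_i(t)\le v$ and $o_i(t)\le\min(v,S_i)$.

**Lemma 4.** *Given $\mathcal F_b$, the expected charge of a rectangle on $[b,e)$ of height $v$ is at most*
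$$C\sqrt{N_u}\;E\Big[\sqrt{v(e-b)}+(e-b)\sqrt{v/\tau(v)}\ \Big|\ \mathcal F_b\Big].$$

*Proof.* Both $b$ and $e$ are stopping times, and $v$ is known at $b$. We split the charge into three parts.

*Users with $h_i\ge\tau(v)$.* In each frame they charge at most $\sum_i\sqrt{o_i(t)/h_i}\le\sqrt{N_uv/\tau(v)}$.

*Remaining jobs with origin before $b+h_i$.* At most two such jobs per user charge the rectangle. Let $A$ be the sum of one job's shares over time. Then $A\le2h_iS_i=2g_i^2$, so its charge is at most $\sqrt{2A}$. The values $A$ sum to at most $v(e-b)$. By Cauchy–Schwarz, these jobs charge at most $2\sqrt{N_uv(e-b)}$.

*All other jobs.* Each has its origin in an interval $[b+lh_i,b+(l+1)h_i)$ with $l\ge1$ and $b+lh_i<e$. There are at most $(e-b)/h_i$ such intervals, and each holds at most one real origin. The event $b+lh_i<e$ is known when the interval starts, and the interval then contains a fault with probability at most $\pi_i$. One job charges at most $2\sqrt{h_i\min(v,S_i)}$. The expected total is at most
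$$2E[e-b\mid\mathcal F_b]\sum_{i:\,h_i<\tau(v)}\pi_i\sqrt{\min(v,S_i)/h_i}.$$
By Cauchy–Schwarz and (2), the last sum is at most $\sqrt{N_uv/\tau(v)}$. ∎

A debt's own rectangle has length at most $\min(\Lambda,2\tau(v))$. By Lemmas 3 and 4, a stage has expected charge at most $C\sqrt{N_u}\,\Psi(2v)$. Pooled debts have $\Lambda\ge\tau(v)$. Using (4), the left side of (1) is thus at most
$$C\sqrt{N_u}\;E\sum_{\text{debts starting before }T}\sqrt{v\min(\Lambda,\tau(v))}.\tag{6}$$
We bound the contribution of one user to the sum in (6).

*Permanent debts.* By (P), a drop occurs only when some job has been open for more than $3m$ frames. It therefore occurs in a late frame whose coin is a fault or a heal. By Lemma 1, the expected number of drops is at most $(\alpha+\beta)L\le2\alpha L$.

Drops of each of the two kinds are also more than $3m$ apart, and each follows $m$ late frames. This gives the second bound $2L/m$. So there are at most $C\pi L/h$ drops in expectation. By (2) and Lemma 1, each contributes at most $2g/\pi$ on average, for a total of $CgL/h$.

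*Temporary debts.* Suppose first that the job is due $16m$ frames after its offer. Then its open period contains at least $15m+\Lambda$ late frames.

Otherwise $m=1$, and the job is due 16 frames before its offer. If it is opened, its open period contains at least $\max(1,\Lambda-17)$ late frames. If it is dropped on offer, then $\Lambda=17$ and the frame of the offer is late.

In all cases the debt is assigned at least $c(h+\Lambda)$ late frames, and no frame is used more than twice. Heals end episodes at rate $\beta$, so only $O(1)$ of these frames lie beyond $T$ in expectation. Now $\sqrt{v\Lambda}\le g(v/S+\Lambda/h)$, and $v$ has mean $S$ by Lemma 1. The total is at most $CgL/h+O(1)$.

Since $g/h=1/\sqrt{\eta h}$, this proves (1).

### D. Summing over the Levels

Multiply (1) by $2^{3k/2}$, which lies between $q_i\sqrt{\eta_i}H_i^{3/2}/3$ and $q_i\sqrt{\eta_i}H_i^{3/2}$ for every $i$. Sum over the finitely many $k$ for which some user has $32\le H_i\le\bar H_i/2$. The powers of two that are at most $32\Delta_i^\phi$ sum to at most $64\Delta_i^\phi$. We obtain
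$$\sum_{i,\,t<T}q_iE\big[\Delta_i(t);\,64\le\Delta_i(t)<2\bar H_i\big]\le C\sqrt{N_u}\sum_{i,\,t<T}q_iE\Delta_i^\phi(t)+O(1).$$

For $\bar H_i\le a<2\bar H_i$, heals give $P(\Delta_i(t)=a+l\bar H_i)\le e^{-l}P(\Delta_i(t-l\bar H_i)=a)$. Including the larger ages therefore changes the left side by a constant factor.

Each positive age has probability at most $\alpha_i$, so ages below 64 contribute at most $Cq_i\alpha_i$ per frame. Under any policy, a user is in error in each frame $t\ge1$ with probability at least $1-p_{R_i}=\alpha_i$. This contribution is thus absorbed by the right side. Dividing by $T$ and taking the infimum over $\phi$ proves Theorem 1. ∎

## IV. Lower Bound Results

Under an index policy, the AoII vector is a Markov chain that jumps to zero with probability at least $\prod_i\beta_i$ from every state. We work in its stationary distribution.

A *class* is a set of identical users. Each has *load* $x=\alpha/\eta$, and $\rho$ denotes their total load. Let $Y$ be the number in error, $D$ the mean of their summed AoII, and $u$ the mean number served. A user that is never served has mean AoII at most $1/\beta$.

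**Lemma 5.** *Under any index policy, every class satisfies the following for each integer $b\ge1$.*

*(a) The mean number of users with $1\le\Delta\le b$ is at most $\rho\eta b$, and $EY\le\sqrt{2\rho\eta D}$.*

*(b) $\rho-2xEY\le u\le\rho$.*

*(c) The mean number served with $\Delta>b$ is at most $2D/(\eta b^2)$.*

*(d) Consider classes of total load at most $M$, including a class $B$ with $\rho_B\eta_B\le1$. Let $V=\sum Y/\eta$ over these classes. Then $P(V<1/(2\eta_B))\le4(M-\sum u)/\rho_B$.*

*Proof.* The mean number $n_a$ of users with AoII $a\ge1$ is nonincreasing in $a$ and at most $\rho\eta$. Hence $D=\sum an_a\ge(EY)^2/(2\rho\eta)$, which gives (a).

Let $X$ and $A$ indicate that a given user is in error and served. The drift of $X/\eta$ is $x(1-X)-\beta X/\eta-(1-\beta)A$. It lies between $x-A-2xX$ and $x-A$ and has mean zero, which gives (b).

Episodes end above age $b$ at rate $n_{b+1}\le2D/b^2$. A transmission ends an episode with probability at least $\eta$. This gives (c).

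For (d), put $z=1/(2\eta_B)$ and let $V'$ be the next value of $V$. Then
$$(z-V')^+\ge(z-V)^++\mathbb 1\{V<z\}\big[(V'-z)^+-(V'-V)\big].$$
The drift of $V$ is at most the number of channels not given to these classes. If $V<z$, no $B$ user is in error. With probability at least $\rho_B\eta_B/2$ one of them then has a fault, so that $V'\ge2z$. Taking expectations gives (d). ∎

**Lemma 6.** *On one channel, serve classes $1,\dots,r$ in this priority order, oldest first within a class. Suppose $\eta_1\ge\dots\ge\eta_r$, $\sigma=1-\sum_{j\le r}\rho_j>0$, and $\sum_{j<r}\rho_j/\eta_j\le(\rho_r+\sigma)/\eta_r$. Then $D_r\le C\rho_r/(\eta_r\sigma^2)$.*

*Proof.* Give every fault an independent geometric size, which is the number of transmissions required if it starts an episode. Counting all faults and ignoring heals overestimates the work.

Put $z=\eta_r\sigma/(8(\rho_r+\sigma))$. For $0<y\le z$, the log moment generating function at $y$ of one frame's class-$j$ work is at most $y\rho_j(1+2y/\eta_j)$. Summed over $j\le r$, this is at most $y$. Summed over $j<r$, it is at most $y(1-\rho_r-3\sigma/4)$.

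By Kingman's inequality [16], a random walk whose i.i.d. steps satisfy $Ee^{zX}\le1$ ever exceeds $v$ with probability at most $e^{-zv}$. Hence the total work $V_0$ just after a given class-$r$ fault, including its own size, has $Ee^{zV_0/2}\le C$.

The episode lasts more than $l$ frames only if $V_0$ plus the higher-priority work of the next $l$ frames exceeds $l$. By Chernoff's bound at $z/2$, this has probability at most $Ce^{-c\eta_r\sigma l}$. A fault thus contributes at most $C/(\eta_r\sigma)^2$ to the cumulative AoII on average. Faults occur at rate $\rho_r\eta_r$. ∎

We also need a blocking observation for binary sources. Let $a$ be a multiple of 3 with $1/8\le\alpha a\le1$, and split $[t-a,t)$ into thirds. Call a user *exposed* if it has a heal in the first third, a fault in the second, and no heal in the last two. This has probability at least $c$. An exposed user has AoII at most $a$ from its heal until $t$. If it is never served at an AoII of at most $a$ in this window, then $\Delta(t)\ge a/3$.

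### A. Results: AoII Optimization

**Theorem 2.** *Let $N=2$ and $M=1$. For all large $N_u$ and every deterministic index policy $\phi$, some network with $q_i\equiv1$ has $J^\phi\ge cN_u^{1/6}J^*$.*

*Proof.* Let $n$ be the largest multiple of 2400 with $2n^{24}\le N_u$. We use three types of user and two networks.

| Type | $\eta$ | $x$ | Load in network 1 | Load in network 2 |
|---|---|---|---|---|
| $A$ | $1/4$ | $n^{-19}$ | $n^{-10}$ | $8n^{-8}$ |
| $F$ | $1/4$ | $n^{-24}$ | $1-82n^{-10}$ | $0$ |
| $B$ | $n^{-14}$ | $n^{-24}$ | $80n^{-10}$ | $1-n^{-8}$ |

Pad each network to $N_u$ users with users having $\alpha=\eta=1/4$. These cost $O(n^{24})$ in total if never served.

In network 1, Lemma 6 with the order $A,F,B$ gives $J^*\le Cn^{24}$. In network 2, serving only $B$ gives $J^*\le Cn^{30}$. It therefore suffices to rule out, for a small constant $\delta$, that $J^\phi\le\delta^2n^{28}$ in network 1 and $J^\phi\le\delta^2n^{34}$ in network 2. Suppose both hold. Put $a=n^{19}/2$ and $b=n^{24}/800$, and let $I_A,I_B$ be the index functions.

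*Network 1.* Lemma 5(a) gives $EY_A\le\delta n^9$, $EY_F\le\delta n^{14}$ and $EY_B\le13\delta n^2$. By (b), $1-\sum u\le2n^{-10}$. By (d), $V\ge n^{14}/2$ with probability at least $0.9$.

By Markov's inequality, classes $A$ and $F$ alone supply this much with probability at most $16\delta\le0.1$. By (a), some $B$ user has AoII in $[1,2b]$ with probability at most $0.2$. So with probability at least $0.6$, some $B$ user has AoII above $2b$ at time $t$. Its AoII then exceeded $b$ throughout $[t-a,t)$.

With probability $1-o(1)$, a constant fraction of the $n^9$ users of type $A$ are exposed. If $I_B(b)>I_A(a)$, the blocking observation gives $J^\phi\ge cn^{28}$. For small $\delta$ we conclude that $I_A(a)\ge I_B(b)$.

*Network 2.* Here $EY_B\le2\delta n^{10}$, so $u_B\ge1-2n^{-8}$. By (c), a $B$ user with AoII at most $b$ is served with probability at least $0.98$.

Also $u_A\le2n^{-8}$, so (b) gives $EY_A\ge3n^{11}$. Let $Z$ count the $A$ users with AoII above $a$. By (a), $EZ\ge2n^{11}$. Since $Z\le8n^{11}$, we get $P(Z\ge n^{11})\ge1/8$.

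On this event, $I_A(a)\ge I_B(b)$ implies that a $B$ user with AoII at most $b$ is served with conditional probability at most $Y_B/n^{11}$. Hence $0.98\le7/8+o(1)$, a contradiction. ∎

### B. Results: QAoII Optimization

Query probabilities allow a long cycle of forced preferences, which gives the sharp exponent.

**Theorem 3.** *For each $M$ there is $c_M>0$ with the following property. For all large $N_u$, every $N\ge2$ and every index policy $\phi$, possibly randomized, some network has $J^\phi\ge c_M\sqrt{N_u}\,J^*$.*

*Proof.* Put $\theta=1/(800M)$. Let $n$ be the largest multiple of $800M$ with $5Mn^4\le N_u$, and let $k=\lceil\log_2(Nn^8)\rceil$. For $0\le j\le k$, type $j$ has
$$x=n^{-4},\qquad \eta_j=n^{-1-6(k-j)},\qquad q_j=2^{-j}\eta_j.$$
A type-$j$ user in error is *young* if its AoII is at most $b_j=\theta n^2/\eta_j$, and *old* otherwise.

For $j<k$, network $j$ has the following classes, all with $x=n^{-4}$.

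| Class | $\eta$ | $q/\eta$ | Load divided by $M$ |
|---|---|---|---|
| $A$: type $j+1$ | $n^6\eta_j$ | $2^{-j-1}$ | $1-n^{-1}$ |
| $F$: filler | $n^3\eta_j$ | $2^{-j}/n$ | $n^{-1}-81n^{-2}$ |
| $B$: type $j$ | $\eta_j$ | $2^{-j}$ | $80n^{-2}$ |

Divide each class evenly among the channels and use the priority order $A,F,B$. Lemma 6 applies with $\sigma=n^{-1}$, $81n^{-2}$ and $n^{-2}$, respectively. It gives $J^*\le CM2^{-j}n^2$.

A *closing network* has type 0 with load $M(1-1/n)$ and type $k$ with load $4M$. Never serving type $k$ costs at most $4Mn^4q_k/\beta_k\le4M$. Lemma 6 for type 0 then gives $J^*\le CMn^2$. Pad all networks to $N_u$ users, with query probabilities small enough to preserve these bounds.

Let $\delta>0$ be small in terms of $M$. It suffices to rule out that $J^\phi\le\delta^22^{-j}n^4$ in every network $j$ and $J^\phi\le\delta^2n^4$ in the closing network. Suppose all these bounds hold.

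A user's *bid* is its index paired with an independent uniform tie-breaker, and bids are ordered lexicographically. Put $p=160M/n^2$. Choose $\xi_j$ so that a type-$j$ user with AoII $b_j$ bids above $\xi_j$ with probability exactly $p$. By monotonicity, this probability is at most $p$ for young users and at least $p$ for old ones.

*Step 1: a type that nearly fills the channels bounds all bids.* Suppose a class of type $l$ has load $M(1-1/n)$ and $\eta D\le2\delta^2n^4$. Then $EY\le2\sqrt M\delta n^2$.

By Lemma 5(b) and (c), the mean number of channels not given to its young users is at most $4\delta^2/\theta^2+o(1)$. The mean number of its young users bidding above $\xi_l$ is at most $pEY\le320M^{3/2}\delta$. The highest bidder is always served. For small $\delta$, it follows that
$$P(\text{no user bids above }\xi_l)\ge0.9-o(1).\tag{7}$$
This applies to type $j+1$ in network $j$, and to type 0 in the closing network.

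*Step 2: $\xi_{j+1}>\xi_j$.* In network $j$, Lemma 5(a) gives $EY\le2\sqrt M\delta n^2$ for all three classes. By (b), $M-\sum u\le2M/n^2$. By (d), $V\ge1/(2\eta_j)$ with probability at least $0.9$.

Classes $A$ and $F$ contribute only $o(1/\eta_j)$ to $EV$. By (a), a young $B$ user is present with probability at most $0.1$. Hence an old $B$ user is present with probability at least $0.8-o(1)$.

Combining this with (7), the following event has probability at least $0.6$: there is an old $B$ user, and no user other than the first old $B$ user bids above $\xi_{j+1}$. This event does not involve that user's own bid.

If $\xi_j\ge\xi_{j+1}$, that user bids above $\xi_{j+1}$ with probability at least $p$ and is then served. This gives $u_B\ge0.6p>\rho_B$, contrary to (b). So $\xi_{j+1}>\xi_j$ for every $j<k$, and $\xi_k>\xi_0$.

*Step 3: closing the cycle.* In the closing network, (b) shows that at least $1.5Mn^4$ type-$k$ users are in error on average, out of $4Mn^4$. By (a), only $O(n^2)$ of them are young on average. With probability at least $3/8-o(1)$ there are therefore at least $n^3$ old ones.

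Since $pn^3\to\infty$, one of these then bids above $\xi_k>\xi_0$ with probability $1-o(1)$. This contradicts (7) for type 0. ∎

Theorems 1 and 3 show that the answer to Problem 1 for QAoII on one channel is $\Theta(\sqrt{N_u})$.

### C. Results: The Whittle Index Policy

**Theorem 4.** *Let $N=2$ and $M=1$. For all large $N_u$, some network with $q_i\equiv1$ has $J^{\rm WI}\ge cN_uJ^*$. With general query probabilities, $J^{\rm WI}/J^*$ is unbounded over two-user networks.*

*Proof.* Write $p=\alpha=\beta$, $\nu=(1-p)\eta$ and $\mu=p+\nu$. Let $\bar\Delta(a)$ and $\bar A(a)$ be the mean AoII and the mean activity of one user under threshold $a\ge1$. The index is defined in [1] as
$$W(a)=q\,\frac{\bar\Delta(a+1)-\bar\Delta(a)}{\bar A(a)-\bar A(a+1)}.$$

Consider a cycle made of one correct period and one episode. Raising the threshold by one increases its mean length by $z=(1-p)^{a-1}\nu/\mu$ and its mean cumulative AoII by $(a+1/\mu)z$. It lowers the mean number of transmissions by $pz/\nu$. Therefore
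$$W(a)=q\,\frac{a+1/\mu-\bar\Delta(a)}{p/\nu+\bar A(a)}.$$
The user is in error at most half the time, so $\bar\Delta(a)\le(a+1/\mu)/2$. Also $\bar A(a)\le p/\mu\le p/\nu$. Hence
$$\frac{q\nu}{4p}\Big(a+\frac1\mu\Big)\le W(a)\le\frac{q\nu}{p}\Big(a+\frac1\mu\Big).\tag{8}$$

Let $n$ be large. Take $f\le n$ fast users with $(p,\eta,q)=(1/(8n),1/4,1)$, and one slow user with $(p,\eta,q)=(q_0/(100n^2),1/n,q_0)$. Giving priority to the fast users, Lemma 6 yields $J^*\le C(f/n+q_0^2)$.

By (8), the slow user's index exceeds $12n^2$ whenever it is in error. A fast user's index is at most $10n^2$ up to AoII $3n$.

Draw the effectiveness of a possible transmission in advance for every frame. With probability at least $cq_0/n$, the slow user has a fault in $[t-4n,t-3n)$ and has no heal or effective frame in $[t-4n,t)$. It is then in error throughout $[t-3n,t)$.

This event is independent of the fast users' coins. The blocking observation with $a=3n$ gives $J^{\rm WI}\ge cfq_0$. Taking $f=n$ and $q_0=1$ gives a ratio of at least $cn$. Taking $f=1$ and $q_0=n^{-1/2}$ gives a ratio of at least $c\sqrt n$. ∎

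## V. Conclusion

For QAoII on one channel, replacing the Whittle Index by the deadline index reduces the worst-case ratio from unbounded to $O(\sqrt{N_u})$. No local nondecreasing index, even a randomized one, improves this order. A better guarantee requires a policy outside Definition 1, such as one whose priorities depend on the other users.

The constant in Theorem 1 is large and has not been optimized. The networks in Theorem 3 use success probabilities that are quasi-polynomially small in $N_u$ for fixed $N$. A matching upper bound for several channels remains open, as does the best exponent for deterministic indices under plain AoII, which lies between $1/6$ and $1/2$.
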